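# How Large a Population Does Generalized Inference Need? Sharp Thresholds for Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized inference replaces a prior by the closest distribution, in KL divergence, with prescribed marginals at $N$ observed nodes. When these marginals are the histograms of $M$ independent individuals, it serves as a substitute for Bayes' rule. We determine how large $M$ must be for the substitution to be valid. For pairwise models with bounded degree and bounded log edge potentials, the exact posterior of one individual is within KL divergence $O(N/M)$ of the generalized posterior. This holds for all data and for finite state spaces of any size. Now consider Boltzmann machines of maximum degree $\Delta\ge3$, with weights and biases bounded by $\beta$ and observed frequencies bounded away from 0 and 1. If $(\Delta-1)\tanh\beta<1$, the bound improves to $O(N/M^2)$. Lower bounds for even $M$ show that a transition occurs here. The worst-case total variation error vanishes exactly when $M\gg\sqrt N$ if $(\Delta-1)\tanh\beta<1$, and exactly when $M\gg N$ if $(\Delta-1)\tanh\beta>1$.

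## 1 Introduction

Teh and Welling [1] defined generalized inference as divergence minimization subject to observed marginals, and combined belief propagation with iterative scaling to carry it out. They justified the name by noting that hard observations give back the ordinary posterior. Soft observations arise from aggregate data, where we see a histogram at each observed node but not which individual contributed which value [2, 3]. Such data have an ordinary Bayesian posterior as well, and the two posteriors are known to agree when the population grows and the model stays fixed. But a network may have far more observed nodes than there are individuals, and then the limit theorems say nothing.

This paper compares the two posteriors for all sizes of network and population, assuming bounded degree and bounded interactions. A population much larger than the number $N$ of observed nodes always suffices. For Boltzmann machines with bounded biases and non-degenerate histograms, a population much larger than $\sqrt N$ suffices throughout the tree uniqueness regime. Both orders are optimal in the worst case, and the requirement jumps from $\sqrt N$ to $N$ at the uniqueness threshold.

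Section 2 sets up the problem and reviews earlier work. Section 3 proves the general bound and section 4 the square root law. Section 5 gives the examples which show that both are sharp.

## 2 Generalized Inference from Aggregate Data

Let $G$ be a finite graph of maximum degree at most $\Delta$. Each node $i$ carries a variable $x_i$ with finitely many states. The prior is

$$P(x)\propto\prod_{(ij)}\psi_{ij}(x_i,x_j)\prod_i\psi_i(x_i),\qquad e^{-\beta}\le\psi_{ij}\le e^{\beta},\quad\psi_i>0. \tag{1}$$

Let $V$ be a set of $N$ observed nodes, and let $X^1,\dots,X^M$ be independent samples from $P$, called individuals. We call $(X_i^1,\dots,X_i^M)$ column $i$. The data are the empirical distributions $\widehat o_i$ of the columns $i\in V$. Write $\mathcal D_i$ for the event that column $i$ has empirical distribution $\widehat o_i$, and put $\mathcal D=\bigcap_{i\in V}\mathcal D_i$.

The *Bayesian posterior* is $\Pi=P^{\otimes M}(\cdot\mid\mathcal D)$. It is exchangeable, and $\Pi_k$ denotes its marginal on $k$ individuals. The *generalized posterior* [1] is the distribution $Q$ that minimizes $KL(Q\|P)$ subject to $Q(x_i)=\widehat o_i(x_i)$ for $i\in V$.

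States with $\widehat o_i(a)=0$ have no mass under either posterior, and we discard them. On the remaining configurations, $\log(Q/P)$ is a sum of functions of single observed variables (the Lagrange multipliers). Hence $\sum_k\log(Q/P)(X^k)=M\,KL(Q\|P)$ on $\mathcal D$, and

$$P^{\otimes M}(\mathcal D)=e^{-M\,KL(Q\|P)}\,Q^{\otimes M}(\mathcal D),\qquad\Pi=Q^{\otimes M}(\cdot\mid\mathcal D). \tag{2}$$

The convergence of $\Pi_1$ to $Q$ in a fixed model is the Gibbs conditioning principle [4, 5]. Diaconis and Freedman [6] and Dembo and Zeitouni [7] refined it for a fixed number of constraints. Chaintron, Conforti and Reygner [8] allow infinitely many constraints, again held fixed as $M\to\infty$. Singh et al. [3] derive generalized inference from aggregate data on trees by Stirling's formula, with an error that depends on the model. Harchaoui, Liu and Pal [9] give fine asymptotics for two observed variables with continuous states. In growing dimension, conditional laws can be approached through saddlepoint approximations [10, 11], but the general error bound of [11] needs a sample size much larger than the square of the dimension. We know of no earlier comparison of $\Pi_1$ with $Q$ that is uniform over the models (1) and allows $M\ll N$.

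Throughout, $R[f]$ is the mean of $f$ under $R$, $x_{-i}$ denotes all variables other than $x_i$, and $\|\cdot\|$ is the Euclidean or operator norm. Positive constants $c,C$ may change from line to line. They depend only on $\Delta$ and $\beta$, and from section 4 onwards on a parameter $\delta$. They never depend on $N$, $M$, the number of hidden nodes or the number of states.

## 3 Networks with Arbitrary Coupling Strength

In this section $\beta$ is arbitrary and no decay of correlations is assumed. Put $K=e^{4\beta\Delta}$. Call a distribution $R$ *regular* if

$$K^{-1}\le R(x_i=a\mid x_{-i})/\widehat o_i(a)\le K\qquad\text{for all }i\in V,\ a,\ x_{-i}.$$

**Lemma 1** *Both $Q$ and $\Pi_1$ are regular.*

*Proof.* Under $Q$, the conditional odds of two states $a,b$ of node $i$ vary by at most a factor $K$ as $x_{-i}$ varies. The marginal odds $\widehat o_i(a)/\widehat o_i(b)$ lie between their extremes, so the conditional and marginal odds agree within a factor $K$. Summing over one of the two states gives the claim.

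Under $\Pi$, condition on all columns except $i$, and give the $M$ values in column $i$ distinct labels. The labels are assigned to individuals by a random bijection. Transposing two labels changes its probability by at most a factor $K$. So individual 1 receives each label with probability between $1/(KM)$ and $K/M$. Add over the labels of state $a$ and average over the other individuals. $\square$

We need two results on permanents. Let $A$ be an $M\times M$ doubly stochastic matrix with entries in $[1/(LM),L/M]$. Then

$$1\le\frac{M^M}{M!}\operatorname{per}A\le C(L). \tag{3}$$

The lower bound is the van der Waerden inequality of Egorychev and Falikman [12]. For the upper bound put $B=A-M^{-1}\mathbf 1\mathbf 1^\top$. McCullagh's theorem [13] (see also [14]) states that along any sequence of such matrices, with $L$ fixed and $M\to\infty$, the middle term of (3) is $(1+o(1))\det(I-B^\top B)^{-1/2}$. This is bounded, because $\|B\|\le1-1/L$ and the Frobenius norm of $B$ is at most $L$. For bounded $M$ use $\operatorname{per}A\le1$.

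The next lemma treats one column. It combines (3) with matrix scaling, in the manner of [15].

**Lemma 2** *Let $o$ be a positive distribution with $Mo$ integer valued. Let $Y^k\sim p_k$, $k\le M$, be independent, with $K^{-1}\le p_k/o\le K$. Let $\mathcal A$ be the event that their empirical distribution is $o$, and put*

$$\gamma=o^{\otimes M}(\mathcal A),\qquad D=\frac1M\sum_ao(a)\Big(\sum_k\Big(\frac{p_k(a)}{o(a)}-1\Big)\Big)^2.$$

*Then, with constants depending only on $K$:*

*(a) $\gamma e^{-CD}\le\Pr(\mathcal A)\le C\gamma$.*

*(b) If $|f_k|\le1$ and $U=\sum_k(f_k(Y^k)-p_k[f_k])$, then $E[U^2\mid\mathcal A]\le CM(1+D)$.*

*Proof.* Split each state $a$ into $Mo(a)$ labels. For a label $l$ of state $a$, put $A_{kl}=p_k(a)/(Mo(a))$. The rows of $A$ sum to one, and its column sums $c_l$ satisfy $\sum_l(c_l-1)^2=D$. Also $\Pr(\mathcal A)=\gamma\,(M^M/M!)\operatorname{per}A$.

By Sinkhorn's theorem the convex function

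$$F(\tau)=\sum_k\log\sum_lA_{kl}e^{\tau_l}-\sum_l\tau_l$$

has a minimizer $\tau$, which we take to have sum zero. Let $A(t)$ be obtained by normalizing the rows of $(A_{kl}e^{t\tau_l})$. Then $A(1)$ is doubly stochastic and $\operatorname{per}A=e^{F(\tau)}\operatorname{per}A(1)$. Comparing two column sums of $A(1)$ gives $e^{\tau_l-\tau_{l'}}\le K^2$. So for $0\le t\le1$ the entries of $A(t)$ lie in $[1/(K^3M),K^3/M]$.

The second derivative of $t\mapsto F(t\tau)$ is the sum of the variances of $\tau$ under the rows of $A(t)$, which is at least $K^{-3}\|\tau\|^2$. The first derivative at zero is $\sum_l(c_l-1)\tau_l$. Therefore

$$0=F(0)\ge F(\tau)\ge-\sqrt D\,\|\tau\|+\frac{\|\tau\|^2}{2K^3}\ge-\frac{K^3D}2.$$

Together with (3), this proves (a).

For (b), let $|t|\le1$. Apply the upper bound in (a), with $e^2K$ in place of $K$, to the distributions proportional to $p_ke^{tf_k}$. With Hoeffding's lemma and the lower bound in (a), this gives $E[e^{tU}\mid\mathcal A]\le Ce^{CD+t^2M/2}$. We have $|U|\le2M$, and taking $t=\pm u/(2M)$ yields $\Pr(|U|\ge u\mid\mathcal A)\le Ce^{CD-3u^2/(8M)}$. Integrating the minimum of this bound and 1 proves (b). $\square$

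Let $\gamma_i=\widehat o_i^{\otimes M}(\mathcal D_i)$, an explicit multinomial probability. We first show that the minimum divergence determines the log likelihood of the data, up to a bounded error per observed node.

**Theorem 1** *For every model (1), every $M$ and all data,*

$$\Big|\log P^{\otimes M}(\mathcal D)+M\,KL(Q\|P)-\sum_{i\in V}\log\gamma_i\Big|\le CN.$$

*Proof.* Let $R$ be regular. Under $R^{\otimes M}$, reveal the observed columns one at a time. Given the earlier columns, the entries of column $i$ are independent, and their laws are averages of the conditionals $R(\cdot\mid x_{-i})$. Lemma 2(a) gives

$$R^{\otimes M}(\mathcal D)\le e^{CN}\prod_{i\in V}\gamma_i. \tag{4}$$

By (2) and Lemma 1, it remains to show that

$$Q^{\otimes M}(\mathcal D)\ge e^{-CN}\prod_{i\in V}\gamma_i. \tag{5}$$

We do this by repairing a sample from $Q^{\otimes M}$ in one sweep. Colour $V$ with $\Delta+1$ colours so that neighbours differ. In round $r=1,\dots,\Delta+1$, visit each node $i$ of colour $r$, and redraw column $i$ from $Q^{\otimes M}$ conditioned on the other columns and on $\mathcal D_i$. Let $D_i$ be the quantity $D$ of Lemma 2 for this update, where $p_k=Q(\cdot\mid X^k_{-i})$.

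Let $\nu$ and $\nu'$ be the laws of the population before and after the update at $i$. They agree on the other columns, so the chain rule and Lemma 2(a) give

$$KL(\nu'\|Q^{\otimes M})\le KL(\nu\|Q^{\otimes M})-\log\gamma_i+C\,ED_i.$$

The final law is supported on $\mathcal D$, so its divergence from $Q^{\otimes M}$ is at least $-\log Q^{\otimes M}(\mathcal D)$. Thus (5) follows once we show $ED_i\le C$.

We claim that after round $r$, every $f$ with $|f|\le1$ that depends on at most $b$ nodes satisfies

$$E\Big(\sum_kf(X^k)-MQ[f]\Big)^2\le C_{r,b}\,M. \tag{6}$$

For $r=0$ this follows from independence. Assume it for $r-1$ and all $b$. For $i$ of colour $r$, the function $Q(x_i=a\mid x_{-i})/(K\widehat o_i(a))$ is bounded by one and has mean $1/K$. It depends only on the neighbours of $i$, whose columns do not change in round $r$. Applying (6) to it and averaging over $a\sim\widehat o_i$ gives $ED_i\le C$.

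The updates in round $r$ commute, and at most $b$ of them affect $\sum_kf(X^k)$. Perform those first. For an update at $i$, put $f'=Q[f\mid x_{-i}]$. By Lemma 2(b), the sum $\sum_kf(X^k)$ after the update differs from $\sum_kf'(X^k)$ before it by a term with second moment at most $CM(1+ED_i)$. The function $f'$ is bounded by one, has the same mean as $f$, and depends on at most $\Delta$ additional nodes. Going back through these updates, we reach a function of at most $b(\Delta+1)$ nodes evaluated after round $r-1$. This proves (6) for $r$. Since there are only $\Delta+1$ rounds, all constants remain bounded. $\square$

**Theorem 2** *For every model (1), every $M$ and all data, $KL(\Pi_1\|Q)\le CN/M$.*

*Proof.* By (2) and exchangeability,

$$-\log Q^{\otimes M}(\mathcal D)=KL(\Pi\|Q^{\otimes M})=KL(\Pi\|\Pi_1^{\otimes M})+M\,KL(\Pi_1\|Q).$$

Since $\Pi$ is supported on $\mathcal D$, the first term on the right is at least $-\log\Pi_1^{\otimes M}(\mathcal D)$. Apply (4) to $\Pi_1$ and (5) to $Q$. The factors $\gamma_i$ cancel. $\square$

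This decomposition is Csiszár's [5], whose inequality drops the term $KL(\Pi\|\Pi_1^{\otimes M})$. Keeping it removes both a factor $\log M$ and the dependence on the number of states. Theorem 2 therefore applies even when no two individuals ever share an observed value.

## 4 The Square Root Law

From now on $\Delta\ge3$ and $0<\delta\le1/2$. Let $\mathcal B(\Delta,\beta)$ be the class of Boltzmann machines

$$P(x)\propto\exp\Big(\sum_{(ij)}J_{ij}x_ix_j+\sum_ih_ix_i\Big),\qquad x_i=\pm1,\quad|J_{ij}|,|h_i|\le\beta,$$

on graphs of maximum degree at most $\Delta$. Call the data *$\delta$-balanced* if $\delta\le\widehat o_i(+)\le1-\delta$ for all $i\in V$.

**Theorem 3** *Suppose $(\Delta-1)\tanh\beta<1$. For $P\in\mathcal B(\Delta,\beta)$, $\delta$-balanced data and $1\le k\le M/2$,*

$$KL(\Pi_k\|Q^{\otimes k})\le C\,\frac{k^2N}{M^2}.$$

The rate $k^2/M^2$ is familiar from fixed-dimensional conditioning [6] and from mean field particle systems [16]. The difficulty is to obtain it with linear dependence on $N$, including when $M\ll N$. We collect properties of $Q$ in subsection 4.1, bound the divergence by a martingale increment in subsection 4.2, and control that increment in subsection 4.3. The hypotheses of Theorem 3 hold throughout.

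### 4.1 Perturbing the biases

Write $z_i=\mathbf 1\{x_i=+\}$, $z=(z_i)_{i\in V}$ and $o=Q[z]$. For $\lambda\in\mathbb R^V$ let $Q_\lambda\propto Qe^{\lambda\cdot z}$. Let $m(\lambda)$ and $\Gamma(\lambda)$ be the mean and covariance of $z$ under $Q_\lambda$, and put $\Gamma=\Gamma(0)$. All single-node conditionals of $Q$ are bounded away from 0 and 1. This follows from Lemma 1 at observed nodes, and from the bounds on the parameters at hidden nodes.

We first record a crude bound:

$$KL(\Pi_k\|Q^{\otimes k})\le CN\qquad\text{for }k\le2M/3. \tag{7}$$

Indeed, $\Pi_k/Q^{\otimes k}$ is the probability that $M-k$ samples from $Q$ have certain prescribed counts, divided by $Q^{\otimes M}(\mathcal D)$. A sum of at least $M/3$ independent Bernoulli variables, with parameters bounded away from 0 and 1, takes any value with probability at most $C/\sqrt M$. Revealing the columns in turn bounds the numerator by $(C/\sqrt M)^N$. By (5) and Stirling's formula, the denominator is at least $(c/\sqrt M)^N$.

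The next lemma is the only use of the uniqueness condition. Its ingredients are known: Weitz's recursion [17], the passage from contraction to absence of complex zeros [18], and from there to correlation bounds [19].

**Lemma 3** *For all $\lambda,u\in\mathbb R^V$ and every distribution $\nu$:*

*(i) $\log Q_\lambda[e^{u\cdot(z-m(\lambda))}]\le C\|u\|^2$, and $\|\nu[z]-m(\lambda)\|^2\le C\,KL(\nu\|Q_\lambda)$.*

*(ii) $\|m(\lambda)-o-\Gamma\lambda\|^2\le C\sum_i\lambda_i^4$.*

*If $\|\lambda\|_\infty\le L$, then with constants that may also depend on $L$:*

*(iii) $\Gamma(\lambda)\succeq cI$.*

*(iv) $KL(\nu\|Q_\lambda)\le C\sum_i\nu\big[KL\big(\nu(\cdot\mid x_{-i})\,\|\,Q_\lambda(\cdot\mid x_{-i})\big)\big]$, where the sum is over all nodes.*

*Proof.* Choose $0<\epsilon<\pi/8$ so small that $\vartheta=\sinh2\beta/(\cosh2\beta+\cos2\epsilon)$ satisfies $(\Delta-1)\vartheta<1$. Put $r=(1-(\Delta-1)\vartheta)\epsilon$. Consider any graph of maximum degree at most $\Delta$, with real weights $|J_{ij}|\le\beta$ and arbitrary complex biases satisfying $|\operatorname{Im}h_i|\le r$. Let $Z$ be its partition function and $Z_{v\pm}$ the parts with $x_v=\pm1$.

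We show by induction on the number of nodes that $Z$ and $Z_{v\pm}$ are nonzero, and that a node $v$ with $d$ neighbours satisfies

$$Z_{v+}/Z_{v-}=e^{2H_v},\qquad|\operatorname{Im}H_v|\le r+d\vartheta\epsilon.$$

The empty graph has $Z=1$. In general $Z_{v\pm}$ is $e^{\pm h_v}$ times a partition function on $G-v$, in which the bias of each neighbour $j$ is shifted by $\pm J_{vj}$. So $Z_{v\pm}\ne0$. Changing the signs of these shifts one at a time gives

$$H_v=h_v+\sum_jf_{J_{vj}}(\tilde H_j),\qquad f_J(H)=\frac12\log\frac{\cosh(H+J)}{\cosh(H-J)}.$$

Here $\tilde H_j$ belongs to a model on $G-v$, where $j$ has at most $\Delta-1$ neighbours. Hence $|\operatorname{Im}\tilde H_j|\le\epsilon$. The function $f_J$ is real on the real axis, and on the strip $|\operatorname{Im}H|\le\epsilon$ we have $|f_J'(H)|=|\sinh2J|/|\cosh2J+\cosh2H|\le\vartheta$. This gives the bound on $\operatorname{Im}H_v$. In particular $|\operatorname{Im}H_v|<\pi/4$, so $e^{2H_v}$ has positive real part. Thus $Z\ne0$, which completes the induction, and $|Z_{v+}/Z|\le1$.

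Each marginal $Z_{v+}/Z$ is therefore analytic and bounded on a polydisc of radius $r$ around every real bias vector. By Cauchy's estimates, the second derivative of $\log Z$ at real biases is a bounded form on $\ell_1\times\ell_\infty$. The third derivative is a bounded form on $\ell_1\times\ell_\infty\times\ell_\infty$.

The first bound says that the covariance matrix of all the spins has bounded absolute row sums, and hence bounded operator norm. This gives the first part of (i). The second part follows from the entropy inequality

$$\nu[f]\le KL(\nu\|R)+\log R[e^f] \tag{8}$$

by optimizing over linear $f$. The third derivative is symmetric, so the $\ell_1$ factor may be placed in any position. By multilinear Riesz–Thorin interpolation it is bounded on $\ell_2\times\ell_4\times\ell_4$. Taylor's theorem then gives (ii).

For (iii), given $u$, choose a colour class $I\subset V$ with $\sum_{i\in I}u_i^2\ge\|u\|^2/(\Delta+1)$. Given all other spins, the $z_i$ with $i\in I$ are independent, with variances bounded below. So $u\cdot z$ has variance at least $c\|u\|^2$.

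For (iv) we use a theorem of Chen, Liu and Vigoda [20], in the form of [21, Theorem 1.7]. It states that (iv) holds for a spin system of bounded degree if two conditions hold after fixing any set of spins to any values. The marginals of the free spins must be bounded below. The largest eigenvalue of the influence matrix, with entries $\Pr(x_j=b\mid x_i=a)-\Pr(x_j=b)$ for $i\ne j$ and zero for $i=j$, must be bounded above. The first condition holds because $\|\lambda\|_\infty\le L$. Fixing spins is a limit of real biases, so the row sum bound persists and gives the second. $\square$

### 4.2 Exchanging a value between two individuals

If $M<8/\delta$, Theorem 3 follows from (7). So assume $M\ge8/\delta$. Expectations $E$ are now under $\Pi$. Let $\mathcal F_k$ be generated by $X^1,\dots,X^k$, and let $\nu_k$ be the law of $X^{k+1}$ given $\mathcal F_k$. For $i\in V$ define

$$\varphi_i(x)=z_i(x)\,\frac{Q(x_i=-\mid x_{-i})}{Q(x_i=+\mid x_{-i})},$$

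and consider the two martingales

$$o^k=E[z(X^M)\mid\mathcal F_k],\qquad W^k=E[\varphi(X^M)\mid\mathcal F_k].$$

The vector $o^k$ lists the frequencies among the last $M-k$ individuals, and $\nu_k[z]=o^k$. For $k\le\delta M/2$ its entries lie in $[\delta/2,1-\delta/2]$, and so the entries of $W^k$ lie in $[c,C]$.

**Lemma 4** *Let $k\le\delta M/2$, and let $\lambda$ be $\mathcal F_k$-measurable with $\|\lambda\|_\infty\le L$. Then, with $C$ depending also on $L$,*

$$E\,KL(\nu_k\|Q_\lambda)\le C\,E\sum_{i\in V}\big(W_i^{k+1}-(1-o_i^k)e^{\lambda_i}\big)^2+\frac{CN}{M^2}.$$

*Proof.* Condition on $\mathcal F_k$ and put $n=M-k$. The pair $(X,Y)=(X^{k+1},X^M)$ has a law of the form $Q(x)Q(y)\Psi(z(x)+z(y))$. The density $g=\nu_k/Q$ is positive and depends only on the observed spins. Put $w_i(x)=E[\varphi_i(Y)\mid X=x]$, so that $w(X)=W^{k+1}$.

Fix $i\in V$, and let $x^\pm$ denote $x$ with spin $i$ set to $\pm1$. Exchanging spin $i$ between the two individuals preserves $z(x)+z(y)$. Therefore

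$$g(x^+)\Pr(Y_i=-\mid X=x^+)=\sum_{y_{-i}}Q(y^-)\Psi\big(z(x^+)+z(y^-)\big)=g(x^-)\,w_i(x^-).$$

The probability on the left equals $n(1-o_i^k)/(n-1)$. So the conditional log odds of spin $i$ under $\nu_k$ and under $Q_\lambda$ differ by

$$\log\frac{w_i(x^-)}{(1-o_i^k)e^{\lambda_i}}+\log\Big(1-\frac1n\Big).$$

The numerator and denominator of the first fraction lie in $[c,C]$. The divergence between two Bernoulli distributions is at most the squared difference of their log odds. Moreover $\nu_k(x^+)\le C\nu_k(x^-)$, so the $\nu_k$-mean of a nonnegative function evaluated at $x^-$ is at most $C$ times its mean at $x$. Substitute these facts into Lemma 3(iv), where the hidden nodes contribute zero. $\square$

### 4.3 Revealing part of the population

We now prove Theorem 3. Put $\omega=N/M^2$ and $\kappa=\lfloor\delta M/4\rfloor\ge\delta M/8$. The plan is to find a time $t$ at which $W$ barely moves, show that $W^t$ is nearly an affine function of $o^t$, and carry this relation back to earlier times. The first step is a variant of the pinning argument of [22].

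*Step 1: a time with a small increment.* Let $A$ and $A'$ be the averages of $\varphi$ over the first and the last $\kappa$ individuals. For $j\le2\kappa$ we have $W^j=E[A'\mid\mathcal F_j]$. The differences $\varphi(X^j)-\varphi(X^{M+1-j})$, $j\le\kappa$, are orthogonal, because swapping one pair of individuals negates one difference and fixes the others. Since $A$ is $\mathcal F_\kappa$-measurable,

$$\sum_{k=\kappa}^{2\kappa-1}E\|W^{k+1}-W^k\|^2\le E\|A'-W^\kappa\|^2\le E\|A'-A\|^2\le\frac{CN}\kappa.$$

So there is a deterministic $t\in[\kappa,2\kappa)$ with $E\|W^{t+1}-W^t\|^2\le C\omega$. Define the bounded random vector $\lambda$ by $W_i^t=(1-o_i^t)e^{\lambda_i}$. Lemma 4 and Lemma 3(i) give

$$E\|o^t-m(\lambda)\|^2\le C\omega. \tag{9}$$

*Step 2: the linearized multipliers.* Put $\ell=\Gamma^{-1}(o^t-o)$. We claim that

$$E\sum_i\min(\ell_i^2,\ell_i^4)\le C\omega. \tag{10}$$

Let $v(x)=\Gamma^{-1}(z(x)-o)$ and $T_i=\sum_{j\le M}v_i(X^j)^2$. Under $\Pi$ we have $\sum_{j\le M}v(X^j)=0$, so $\ell=-(M-t)^{-1}\sum_{j\le t}v(X^j)$. Given the unordered population, the last sum is over a sample without replacement. The means of its convex functions are at most those for sampling with replacement [23]. Hence its $i$th coordinate has conditional second moment at most $T_i$ and conditional fourth moment at most $4T_i^2$. For any $B>0$, it follows that

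$$E\min(\ell_i^2,\ell_i^4)\le\frac C{M^2}E\min\Big(T_i,\frac{T_i^2}{M^2}\Big)\le\frac C{M^2}\big(4B^2+2E(T_i-BM)_+\big). \tag{11}$$

By Lemma 3(i) and (iii), $\log Q[e^{u\cdot v}]\le\sigma^2\|u\|^2/2$ for a constant $\sigma$. A random vector $\xi\in\mathbb R^d$ with this property has $\exp(\|\xi\|^2/4\sigma^2)$ of mean at most $2^{d/2}$, as one sees by integrating over a Gaussian $u$.

Split the population into two groups, each of size at most $2M/3$. For a group of size $n$, let $T_i'$ be its contribution to $T_i$. Then

$$Q^{\otimes n}\Big[\exp\sum_i\frac{(T_i'-2\sigma^2n)_+}{4\sigma^2}\Big]\le\sum_{I\subset V}Q^{\otimes n}\Big[\exp\sum_{i\in I}\frac{T_i'-2\sigma^2n}{4\sigma^2}\Big]\le\sum_{I\subset V}(2/e)^{n|I|/2}\le2^N.$$

By (7) and (8), $E\sum_i(T_i'-2\sigma^2n)_+\le CN$. Adding the two groups and taking $B=2\sigma^2$ in (11) proves (10).

*Step 3: $W^t$ is nearly affine in $o^t$.* Let $\ell_i'=\ell_i\mathbf 1\{|\ell_i|\le1\}$. Then (10) says that

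$$E\sum_i(\ell_i')^4+E\|\ell-\ell'\|^2\le C\omega. \tag{12}$$

We have $m(\ell')-o^t=(m(\ell')-o-\Gamma\ell')+\Gamma(\ell'-\ell)$, so Lemma 3(ii) gives $E\|m(\ell')-o^t\|^2\le C\omega$. Both $\lambda$ and $\ell'$ lie in a fixed cube, on which Lemma 3(iii) gives $\|\lambda-\ell'\|\le C\|m(\lambda)-m(\ell')\|$. With (9) we obtain

$$E\|\lambda-\ell'\|^2\le C\omega. \tag{13}$$

Now write

$$W_i^t=(1-o_i^t)+(1-o_i)\ell_i+\zeta_i, \tag{14}$$

where

$$\zeta_i=(1-o_i^t)(e^{\lambda_i}-1-\ell_i')+(o_i-o_i^t)\ell_i'+(1-o_i)(\ell_i'-\ell_i).$$

The square of the first term is at most $C(\lambda_i-\ell_i')^2+C(\ell_i')^4$. The square of the second is at most $(o_i-o_i^t)^4+(\ell_i')^4$. Sampling without replacement gives $E(o_i-o_i^t)^4\le C/M^2$. So (12) and (13) imply $E\|\zeta\|^2\le C\omega$.

*Step 4: back to earlier times.* Let $0\le j<\kappa$. Apart from $\zeta$, the right side of (14) is an affine function of the martingale $o^t$. Conditioning on $\mathcal F_{j+1}$ gives

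$$W_i^{j+1}=(1-o_i^{j+1})+(1-o_i)\big(\Gamma^{-1}(o^{j+1}-o)\big)_i+E[\zeta_i\mid\mathcal F_{j+1}].$$

Sampling without replacement gives $E\|o^k-o\|^2\le Ck\omega$ for $k\le\kappa$. Hence

$$E\sum_i\big(W_i^{j+1}-(1-o_i^j)\big)^2\le C(j+1)\omega.$$

Lemma 4 with $\lambda=0$ yields $E\,KL(\nu_j\|Q)\le C(j+1)\omega$. By the chain rule,

$$KL(\Pi_k\|Q^{\otimes k})=\sum_{j<k}E\,KL(\nu_j\|Q)\le Ck^2\omega\qquad\text{for }k\le\kappa.$$

For $\kappa<k\le M/2$ the theorem follows from (7). $\square$

## 5 Lower Bounds and the Transition

Let $\mathrm{TV}(N,M)$ be the supremum of the total variation distance between $\Pi_1$ and $Q$, over all machines in $\mathcal B(\Delta,\beta)$ with $N$ observed nodes and all $\delta$-balanced data from $M$ individuals. Let $\mathrm{KL}(N,M)$ be the corresponding supremum of $KL(\Pi_1\|Q)$. We write $\asymp$ for equality up to constant factors.

**Theorem 4** *Let $\Delta\ge3$, $\beta>0$, $N\ge2$, and let $M$ be even.*

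*(a) If $(\Delta-1)\tanh\beta<1$, then $\mathrm{KL}(N,M)\asymp N/M^2$ and $\mathrm{TV}(N,M)\asymp\min(1,\sqrt N/M)$.*

*(b) If $(\Delta-1)\tanh\beta>1$, then $\mathrm{KL}(N,M)\asymp N/M$ whenever $M\le N$, and for all even $M$,*

$$c\min(1,N/M)\le\mathrm{TV}(N,M)\le C\sqrt{N/M}.$$

*In particular, $\mathrm{TV}(N,M)\to0$ if and only if $M/\sqrt N\to\infty$ in case (a), and if and only if $M/N\to\infty$ in case (b).*

The upper bounds follow from Theorems 2 and 3 and Pinsker's inequality. For the lower bounds we use a hidden spin that controls the correlation of two observed spins without affecting their marginals. The generalized posterior learns nothing about this spin, whereas Bayes' rule gives it a bias of order $1/M$.

### 5.1 A gadget

A *core* is a Boltzmann machine $\mu$ of maximum degree at most $\Delta$, with zero biases, weights in $[0,\beta]$, and $L$ distinguished nodes of degree at most one, called probes. Let $S$ be the sum of the probe spins. Put $\chi=\mu[S^2]$ and $\mu_\eta\propto\mu e^{\eta S}$.

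To each probe $s$ attach hidden spins $u,u'$ with bias $-J$, and observed spins $y,y'$ with bias zero. Give weight $J$ to the edges $su,su',uy,uy'$ and weight $-J$ to the edges $u'y,u'y'$. These five nodes have degree at most three. Summing over $u,u'$ gives a factor proportional to $\cosh(2J(s-1))+\cosh(2J(y+y'))$. With $\Lambda=\cosh4J$, it follows that

$$P(y,y'\mid s)=\frac{1+\rho_syy'}4,\qquad\rho_+=\frac{\Lambda-1}{\Lambda+3}>\rho_-=\frac{\Lambda-1}{3\Lambda+1}>0.$$

The total weight of the gadget is proportional to $\Lambda+3$ when $s=+$ and to $3\Lambda+1$ when $s=-$. Give each probe the bias

$$\frac12\log\frac{3\Lambda+1}{\Lambda+3}-\eta,\qquad\text{where }\eta=\frac14\log\frac{M+\rho_+\rho_-}{M+\rho_-^2}.$$

The prior marginal on the core is then $\mu_{-\eta}$. Fix $J>0$, depending only on $\beta$, small enough that the machine lies in $\mathcal B(\Delta,\beta)$ for every $M$. Then $\eta\asymp1/M$.

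Take every observed histogram to be $(M/2,M/2)$. The prior already has uniform observed marginals, so $Q=P$.

**Lemma 5** *The marginal of $\Pi_1$ on the core stochastically dominates $\mu_{+\eta}$. Moreover,*

$$\|\Pi_1-Q\|_{TV}\ge c\min(1,\sqrt\chi/M),\qquad KL(\Pi_1\|Q)\ge2\eta\,\mu_\eta[S],$$

*and $\mu_\eta[S]\ge c\sqrt\chi\,\min(1,\sqrt\chi/M)$.*

*Proof.* Consider one gadget, and let $\rho_k\in\{\rho_-,\rho_+\}$ be its correlation in individual $k$. A sign vector $(y^k)_{k\le M}$ with sum zero satisfies $\prod_k(1+ty^k)=(1-t^2)^{M/2}$. So, for a uniformly random vector of this kind, a product of $j$ distinct coordinates has mean zero when $j$ is odd. When $j$ is even its mean is $\pm\alpha_j$, where

$$\alpha_j=\binom{M/2}{j/2}\Big/\binom Mj,\qquad\frac{\alpha_{j+2}}{\alpha_j}=\frac{j+1}{M-j-1}.$$

Expanding $\prod_k(1+\rho_ky^ky'^k)$, we find that the likelihood of the gadget's two histograms is proportional to $\sum_I\alpha_{|I|}^2\prod_{k\in I}\rho_k$. The sum is over sets $I$ of individuals with $|I|$ even.

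Fix $k$, and let $e_j$ be the $j$th elementary symmetric polynomial in the other $M-1$ correlations. The sum equals $A_0+\rho_kA_1$, where

$$A_0=\sum_j\alpha_j^2e_j,\qquad A_1=\sum_j\alpha_{j+2}^2e_{j+1},\qquad j=0,2,\dots,M-2.$$

Since $(j+1)e_{j+1}\ge\rho_-(M-1-j)e_j$, termwise comparison gives $A_1\ge\rho_-A_0/M$. Changing the probe of individual $k$ from $-$ to $+$ therefore multiplies the likelihood by at least $e^{4\eta}$.

It follows that the posterior law of the $M$ cores has a nondecreasing density with respect to the ferromagnet $\mu_\eta^{\otimes M}$. The FKG inequality [24] gives the stochastic domination.

By domination and symmetry,

$$\|\Pi_1-Q\|_{TV}\ge\mu_\eta[\operatorname{sign}S]=\frac{\mu[\sinh\eta|S|]}{\mu[\cosh\eta|S|]}\ge\mu[\tanh\eta|S|].$$

The last step holds because increasing functions of $|S|$ are positively correlated. In the same way, $\mu_\eta[S]\ge\mu[|S|\tanh\eta|S|]$. Lebowitz's inequality for ferromagnets without biases [25] gives $\mu[S^4]\le3\chi^2$. By the Paley–Zygmund inequality, $|S|\ge\sqrt\chi/2$ with $\mu$-probability at least $3/16$. This proves the first and third bounds.

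Finally $\mu_{-\eta}[e^{2\eta S}]=1$ by symmetry. So (8) gives $KL(\Pi_1\|Q)\ge2\eta\,\Pi_1[S]\ge2\eta\,\mu_\eta[S]$. $\square$

### 5.2 Three cores

We use $L=\lfloor N/2\rfloor$ probes. If $N$ is odd, we add one isolated observed node with zero bias and uniform histogram. Put $\theta=\tanh\beta$.

**Example 1** *Isolated probes*

Here $\chi=L$ and $\mu_\eta[S]=L\tanh\eta$. Lemma 5 gives both lower bounds in Theorem 4(a).

**Example 2** *A random regular graph*

Suppose $(\Delta-1)\theta>1$. We construct a core with $\chi\ge cL^2$, and Lemma 5 then completes the proof of Theorem 4(b). For bounded $L$ Example 1 suffices, so assume $L$ is large. Let $n$ be the largest even number not exceeding $L$.

We first need a connected $\Delta$-regular graph on $n$ nodes such that, with weights $\beta$ and no biases, the total spin $S_0$ satisfies

$$\Pr(|S_0|\le c_1n)\le e^{-c_1n}. \tag{15}$$

This is the known coexistence of phases on random regular graphs [26]. We include a short derivation.

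Ruozzi's theorem [27] states that an attractive binary model has $\log Z\ge-\mathcal F_{bethe}(b)$ for all locally consistent beliefs $b$. Clamp every node mean to a common value, as in [1], and minimize over the edge beliefs. At mean zero this gives $-\mathcal F_{bethe}=\log Z_*$, where $Z_*=2^n(\cosh\beta)^{\Delta n/2}$. As a function of the common mean, $\mathcal F_{bethe}/n$ is even, with second derivative $\Delta/(1+\theta)-(\Delta-1)<0$ at zero. Hence every $\Delta$-regular graph has $Z\ge e^{3c_0n}Z_*$ for some constant $c_0>0$.

Let $Z_0$ be the total weight of the configurations with $S_0=0$. In the configuration model, the signs that such a configuration places on the paired half-edges are independent uniform signs conditioned to sum to zero. That event has probability at least $1/(\Delta n+1)$, so $Z_0$ has mean at most $(\Delta n+1)Z_*$. The configuration model is simple and connected with probability bounded away from zero. By Markov's inequality, some simple connected graph has $Z_0\le e^{-2c_0n}Z$.

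Every configuration with $|S_0|\le c_1n$ is within $c_1n$ flips of one with $S_0=0$. These configurations therefore have total weight at most $Z_0\,e^{2\beta\Delta c_1n}\sum_{j\le c_1n}\binom nj$. For small $c_1$ this proves (15).

To make room for the probes, choose a maximal set $F$ of edges at mutual distance at least $R$, where $R$ is a large constant. Connectedness gives $|F|\le Cn/R$. Delete these edges and attach a probe, with weight $\beta$, to each of their endpoints. Add isolated probes to bring the total to $L$.

The probes do not alter the law of the original spins, and the deletions change probabilities by at most a factor $e^{2\beta|F|}$. For $R$ large enough, (15) thus gives $\mu[S_0^2]\ge c_1^2n^2/2$.

By maximality, every original node $v$ is within distance $R$ of an endpoint of $F$, and a shortest path to the set of endpoints avoids the edges of $F$. So $v$ is within distance $R+1$ of a probe $s(v)$ in the new graph. Each probe serves at most $\Delta^{R+1}$ nodes. Griffiths' inequalities [24] show that all spin correlations are nonnegative, and that

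$$\mu[x_{s(v)}x_{s(v')}]\ge\mu[x_{s(v)}x_v]\,\mu[x_vx_{v'}]\,\mu[x_{v'}x_{s(v')}]\ge\theta^{2R+2}\mu[x_vx_{v'}].$$

Summing over $v,v'$ gives $\chi\ge(\theta/\Delta)^{2R+2}\mu[S_0^2]\ge cL^2$. This proves Theorem 4. $\square$

In this example the error is visible in single-node marginals. For $M\le N$, the average probe spin has mean at most $-c$ under the generalized posterior and at least $c$ under the Bayesian one.

**Example 3** *A tree with observed leaves*

Loops are not needed for the square root law to fail. Let the core be a complete binary tree of depth $d$ with weights $\beta$, whose $L=2^d$ leaves are the probes. By the Cauchy–Schwarz inequality,

$$\sqrt\chi\ge\mu[x_{\mathrm{root}}S]=L\theta^d=L^{1+\log_2\theta}.$$

Merging each pair $u,u'$ into one four-state node turns the whole model into a tree with observed leaves. The algorithm UPS-T of [1] converges to the exact $Q$ on such trees. Yet by Lemma 5, $Q$ stays at a constant total variation distance from $\Pi_1$ for all even $M\le N^{1+\log_2\theta}$. The exponent tends to one as $\beta$ grows.

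## 6 Discussion

For networks of bounded degree with bounded interactions, generalized inference agrees with the Bayesian posterior of an individual to within $O(1/M)$ in divergence per observed node, however large the network. What it omits is that the probability of a set of histograms depends on the covariances of the observed variables as well as on their means. In the examples of section 5 this acts as a bias of order $1/M$ on each probe. Below the uniqueness threshold the total effect of these biases is of order $\sqrt N/M$. Above it they can act coherently, and their effect is of order $N/M$.

Several questions remain. We have not treated the critical case $(\Delta-1)\tanh\beta=1$. Theorem 3 is proved only for binary variables with bounded biases and balanced data, and none of our results cover constraints on overlapping sets of nodes. Theorem 4(b) locates the population threshold but leaves the rate for $M\gg N$ undetermined. Finally, the results concern the exact generalized posterior. On graphs with cycles, the error of the Bethe approximation used in [1] is an additional error that must be bounded separately.

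## References

[1] Y. W. Teh and M. Welling. The unified propagation and scaling algorithm. In *Advances in Neural Information Processing Systems*, volume 14, 2001.

[2] D. Sheldon and T. G. Dietterich. Collective graphical models. In *Advances in Neural Information Processing Systems*, volume 24, 2011.

[3] R. Singh, I. Haasler, Q. Zhang, J. Karlsson, and Y. Chen. Inference with aggregate data: An optimal transport approach. arXiv:2003.13933, 2020.

[4] J. M. Van Campenhout and T. M. Cover. Maximum entropy and conditional probability. *IEEE Transactions on Information Theory*, 27:483–489, 1981.

[5] I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 12:768–793, 1984.

[6] P. Diaconis and D. A. Freedman. Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. *Journal of Theoretical Probability*, 1:381–410, 1988.

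[7] A. Dembo and O. Zeitouni. Refinements of the Gibbs conditioning principle. *Probability Theory and Related Fields*, 104:1–14, 1996.

[8] L.-P. Chaintron, G. Conforti, and J. Reygner. Gibbs principle with infinitely many constraints: Optimality conditions and stability. arXiv:2410.20858, 2024.

[9] Z. Harchaoui, L. Liu, and S. Pal. Asymptotics of entropy-regularized optimal transport via chaos decomposition. arXiv:2011.08963, 2020.

[10] Y. Tang and N. Reid. Laplace and saddlepoint approximations in high dimensions. arXiv:2107.10885, 2021.

[11] A. Katsevich. Saddle point approximation and central limit theorem for densities in high dimensions. arXiv:2510.21545, 2025.

[12] G. P. Egorychev. The solution of van der Waerden's problem for permanents. *Advances in Mathematics*, 42:299–305, 1981. D. I. Falikman. Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. *Mathematical Notes*, 29:475–479, 1981.

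[13] P. McCullagh. An asymptotic approximation for the permanent of a doubly stochastic matrix. *Journal of Statistical Computation and Simulation*, 84:404–414, 2014.

[14] A. Divoux and S. Wang. The maximum number of Hamiltonian cycles in tournaments. arXiv:2610.23755, 2026.

[15] N. Linial, A. Samorodnitsky, and A. Wigderson. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. *Combinatorica*, 20:545–568, 2000.

[16] D. Lacker. Quantitative approximate independence for continuous mean field Gibbs measures. *Electronic Journal of Probability*, 27, 2022.

[17] D. Weitz. Counting independent sets up to the tree threshold. In *Symposium on Theory of Computing*, 2006.

[18] S. Shao and Y. Sun. Contraction: A unified perspective of correlation decay and zero-freeness of 2-spin systems. *Journal of Statistical Physics*, 185, 2021.

[19] Z. Chen, K. Liu, and E. Vigoda. Spectral independence via stability with applications to Holant-type problems. In *Symposium on Foundations of Computer Science*, 2021.

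[20] Z. Chen, K. Liu, and E. Vigoda. Optimal mixing of Glauber dynamics: Entropy factorization via high-dimensional expansion. In *Symposium on Theory of Computing*, 2021.

[21] A. Blanca, P. Caputo, Z. Chen, D. Parisi, D. Štefankovič, and E. Vigoda. On mixing of Markov chains: Coupling, spectral independence, and entropy factorization. arXiv:2103.07459, 2021.

[22] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19:385–403, 2008. P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Symposium on Discrete Algorithms*, 2012.

[23] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[24] S. Friedli and Y. Velenik. *Statistical Mechanics of Lattice Systems*, chapter 3. Cambridge University Press, 2017.

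[25] J. L. Lebowitz. GHS and other inequalities. *Communications in Mathematical Physics*, 35:87–92, 1974.

[26] A. Dembo and A. Montanari. Gibbs measures and phase transitions on sparse random graphs. *Brazilian Journal of Probability and Statistics*, 24:137–211, 2010.

[27] N. Ruozzi. The Bethe partition function of log-supermodular graphical models. In *Advances in Neural Information Processing Systems*, volume 25, 2012.
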